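# Quantum overlapping tomography in fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pauli measurements learn all $k$-qubit marginals of an $n$-qubit state in trace distance, and for constant $k$ no joint measurement does asymptotically better. We study the same task with infidelity $\gamma$ as the error. For constant $k\ge2$ and confidence $1-\delta$, we show that its sample complexity under arbitrary adaptive single-copy measurements is $\Theta(\min\{n^{k-1},1/\gamma\}\log(n/\delta)/\gamma)$. Thus the quadratic gain that adaptivity gives for one marginal disappears when many marginals overlap. For $n\ge\gamma^{-3}$, the $\Theta(\log(n/\delta)/\gamma^2)$ cost of nonadaptive Pauli measurements remains optimal even among adaptive joint measurements on $c\log(n)/\gamma$ copies at a time. In contrast, a single joint measurement on $O(\log(n)\log(n/\delta)/\gamma)$ copies solves the whole problem.

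## 1. Introduction

A large quantum system is usually examined through its small subsystems. The cost of doing so depends on the available measurements and on the notion of error.

For full tomography in trace distance $\epsilon$, the choice of measurement affects only the dependence on the dimension. Joint measurements need $\Theta(4^n/\epsilon^2)$ copies of an $n$-qubit state [1, 2]. Pauli measurements need $O(10^n/\epsilon^2)$ [3], which is nearly optimal for single-qubit measurements [4].

Infidelity is a finer notion of error, because it resolves small eigenvalues. For example, an estimate with infidelity $\gamma$ can certify that a local constraint is violated with probability $O(\gamma)$. In fixed dimension and up to logarithms, nonadaptive single-copy measurements need $1/\gamma^2$ copies, while adaptive ones need only $1/\gamma$ and match joint measurements [1, 5, 6, 7].

*Quantum overlapping tomography*, introduced by Cotler and Wilczek [8], asks for all $k$-qubit marginals at once. Yu [3] proved that for constant $k$ its sample complexity in trace distance is $\Theta(\log(n/\delta)/\epsilon^2)$. His upper bound uses random Pauli measurements (see also [9]), and his lower bound holds for all joint measurements.

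These results suggest two savings. Adaptivity reduces $1/\gamma^2$ to $1/\gamma$, and reusing each copy for many marginals reduces $\mathrm{poly}(n)$ to $\log n$. Can one have both? To our knowledge, this question has not been studied.

### 1.1 Our results

Write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. Throughout, $k\ge2$ is fixed, $n\ge k$, $0<\gamma\le10^{-5}$ and $0<\delta\le1/3$. Constants in $O,\Omega,\Theta$ may depend on $k$.

**Problem 1.** Given copies of an unknown $n$-qubit state $\rho$, output a state $\sigma_S$ for each $k$-element set $S\subseteq[n]$ such that, with probability at least $1-\delta$,
$$1-F(\rho_S,\sigma_S)\le\gamma\quad\text{for all }S.$$
In the *partial* problem, only $M$ given distinct $k$-element sets are requested, and $\Delta$ denotes the largest number of them that contain a common qubit. How many copies are required?

A *$t$-copy protocol* repeatedly takes at most $t$ fresh copies and applies an arbitrary POVM to all their qubits. The batch size and the POVM may depend on earlier outcomes, and only classical information is kept between batches. Its cost is the maximum total number of copies used.

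Our first result settles the single-copy case.

**Theorem 1.** *The sample complexity of Problem 1 for single-copy protocols is*
$$\Theta\Big(\min\Big\{n^{k-1},\frac1\gamma\Big\}\cdot\frac{\log(n/\delta)}{\gamma}\Big).$$
*For every instance of the partial problem, it lies between $\Omega(\min\{\Delta,1/\gamma\}\log(1/\delta)/\gamma)$ and $O(\min\{\Delta,1/\gamma\}\log(M/\delta)/\gamma)$.*

One term of the minimum is attained by nonadaptive Pauli measurements. The other is attained by using each copy only for *disjoint* marginals. No single-copy scheme beats the better of these two by more than a constant factor.

Our second result shows that, for large systems, even very large batches do not help.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $n\ge\gamma^{-3}$ and $1\le t\le c\log(n)/\gamma$, the sample complexity of Problem 1 for $t$-copy protocols is $\Theta(\log(n/\delta)/\gamma^2)$. Nonadaptive Pauli measurements attain it.*

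Slightly larger batches obtain both savings, up to a logarithm.

**Theorem 3.** *With unrestricted joint measurements, Problem 1 can be solved with $O(\log(n)\log(n/\delta)/\gamma)$ copies, and $\Omega(\log(n/\delta)/\gamma)$ copies are necessary.*

For example, take $n\approx\gamma^{-3}$ and constant $\delta$. The cost stays at $\Theta(\gamma^{-2}\log n)$ as the batch size grows from $1$ to $c\gamma^{-1}\log n$. At batch size $O(\gamma^{-1}\log^2n)$, one batch is enough.

The main work is in the lower bounds, which rest on a monogamy inequality with no dependence on the local dimension (Lemma 6). Apart from the Pauli bound of [3], the upper bounds use the following algorithm. Put $d=2^k$, $\kappa=1/(768d)$ and $\rho[\phi]=\langle\phi|\rho|\phi\rangle^{1/2}$.

> **Algorithm 1.** Start with $\sigma_S=I/d$ for every requested $S$. Let $i_0=\lceil\frac12\log_2(d/\gamma)\rceil$. For $i=0,\dots,i_0-1$, put $r=2^{-i}$ and do the following.
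>
> 1. From an eigenbasis $\{|x\rangle\}$ of each $\sigma_S$, form the $d^2$ *test vectors* $|x\rangle$, $(|x\rangle+|y\rangle)/\sqrt2$ and $(|x\rangle+\mathrm i|y\rangle)/\sqrt2$, for $x<y$.
> 2. Estimate $\rho_S[\phi]$ within $\kappa r$ for every $S$ and each of its test vectors, with total failure probability at most $\delta_i=2^{i-i_0}\delta$.
> 3. Replace $\sigma_S$ by a state that matches these estimates within $\kappa r$, if there is one.

## 2. Preliminaries

Logarithms are natural unless marked otherwise. The letter $C$ denotes an absolute constant that may change between occurrences. We write measurement outcomes as discrete; for general outcomes, probabilities are replaced by densities.

**Definition.** For states on $\mathbb C^d$, let $\operatorname{dist}(\rho,\sigma)=\max_{\|\phi\|=1}|\rho[\phi]-\sigma[\phi]|$.

By [10], $2-2\sqrt F$ is the maximum of $\sum_x(\rho[\phi_x]-\sigma[\phi_x])^2$ over orthonormal bases $\{\phi_x\}$. Since $1-F\le2-2\sqrt F\le2(1-F)$, we have
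$$\tfrac12\operatorname{dist}(\rho,\sigma)^2\le1-F(\rho,\sigma)\le d\cdot\operatorname{dist}(\rho,\sigma)^2.\tag{1}$$

**Observation 1.** If $\hat q$ is the empirical frequency in $N$ independent trials with success probability $q$, then $\Pr(|\sqrt{\hat q}-\sqrt q|>\epsilon)\le2e^{-N\epsilon^2}$.

This follows from the Chernoff bound, because the binary relative entropy between $q'$ and $q$ is at least $(\sqrt{q'}-\sqrt q)^2$.

We use the following known results.

**Fact A** ([3, Theorem 2]). Random Pauli measurements on $O(10^k\log(2M/\delta)/\epsilon^2)$ copies learn $M$ given $k$-qubit marginals within $\epsilon$ in trace norm, with probability at least $1-\delta$.

**Fact B** ([11, Theorem 1.2], [12, Theorem 1.1]). For $m\ge2$ known effects $0\preceq E_i\preceq I$ in any finite dimension, a joint measurement on $O(\log(m)\log(m/\delta)/\epsilon^2)$ copies estimates every $\operatorname{tr}(E_i\rho)$ within $\epsilon$, with probability at least $1-\delta$.

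Let $\mathcal K$ be a finite-dimensional Hilbert space. Under permutations of its factors, $\mathcal K^{\otimes r}$ splits into isotypic components labelled by Young diagrams. Let $\hat\ell$ be the operator that multiplies each component by the number of rows of its diagram. It commutes with all permutations.

**Fact C.** On $\mathcal K\otimes\mathcal K^{\otimes r}$, with factors numbered $0,\dots,r$, every $X\subseteq[r]$ satisfies
$$\sum_{x\in X}\mathrm{SWAP}_{0x}\succeq-I\otimes\hat\ell .$$

Indeed, the left side is a Jucys–Murphy element. On the component with diagram $\lambda$ for the permutations of $X$, its eigenvalues are contents of boxes that can be added to $\lambda$ [13]. These are at least $-\mathrm{rows}(\lambda)$. By the branching rule, $\lambda$ is contained in the diagram for the permutations of $[r]$.

**Fact D.** Every state $\chi$ on $\mathcal K$ satisfies $\operatorname{tr}(\chi^{\otimes r}\hat\ell)\le C\sqrt r$.

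Indeed, $\hat\ell$ is distributed as the length of the longest strictly decreasing subsequence of $r$ independent letters drawn from the spectrum of $\chi$ (see [2]). This length is at least $l$ with probability at most $\binom rl/l!\le(e^2r/l^2)^l$.

## 3. Tomography in Fidelity Using Adaptive Measurements

We first consider one marginal. Measuring in bases adapted to the current estimate is a standard idea [5, 6, 7]. The following version loses no factor of $\log(1/\gamma)$.

**Lemma 4.** *Suppose $\operatorname{dist}(\rho,\sigma)\le r$. If a state $\sigma'$ satisfies $|\rho[\phi]-\sigma'[\phi]|\le2\kappa r$ for all test vectors of $\sigma$, then $\operatorname{dist}(\rho,\sigma')\le r/2$.*

*Proof.* Let $\lambda_x$ be the eigenvalues of $\sigma$. Put $X=\rho-\sigma'$ and $e_{xy}=\sqrt{\lambda_x}+\sqrt{\lambda_y}+r$. A test vector in the span of $|x\rangle,|y\rangle$ has $\rho[\phi]\le e_{xy}$, so
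$$|\langle\phi|X|\phi\rangle|\le2\kappa r(2e_{xy}+2\kappa r)\le8\kappa r\,e_{xy}.$$
Polarization gives $|X_{xy}|\le32\kappa r\,e_{xy}$. For an arbitrary unit vector $\phi$, the Cauchy–Schwarz inequality now yields
$$|\rho[\phi]^2-\sigma'[\phi]^2|\le32\kappa r\sum_{x,y}|\phi_x||\phi_y|e_{xy}\le32\kappa rd\,(2\sigma[\phi]+r)\le\frac r8(\rho[\phi]+r).$$
If $\rho[\phi]\ge r$, divide by $\rho[\phi]+\sigma'[\phi]$. Otherwise use $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$. In both cases $|\rho[\phi]-\sigma'[\phi]|\le r/2$. ∎

## 4. Quantum Overlapping Tomography in Fidelity

We begin with the correctness of Algorithm 1. With probability at least $1-\delta$, step 2 succeeds at every stage. Then $\rho_S$ itself is always a valid choice in step 3, and Lemma 4 halves the error bound at each stage. By (1), the final infidelity is at most $d\,4^{-i_0}\le\gamma$.

To carry out step 2 with single copies, note that each requested set meets at most $k(\Delta-1)$ others. Greedy colouring therefore splits the sets into at most $k\Delta$ classes of pairwise disjoint sets. On one copy we can measure one test projector for every set in a class. By Observation 1, the total cost is
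$$\sum_{i<i_0}O\big(\Delta\,4^i\log(M/\delta_i)\big)=O\big(\Delta\log(M/\delta)/\gamma\big).\tag{2}$$

Alternatively, $1-F(\rho,\sigma)\le\|\rho-\sigma\|_1$, so Fact A solves the problem with $O(\log(M/\delta)/\gamma^2)$ copies. The full problem has $M=\binom nk$ and $\Delta=\binom{n-1}{k-1}$. This proves the upper bounds in Theorems 1 and 2.

For the lower bounds, we hide a weak coherence between one qubit, the *hub*, and one of $D$ others, the *leaves*. Each qubit is excited with probability $p=\Theta(\gamma)$. Tsang [14] showed for weak thermal light that such a coherence carries Fisher information of order $p$ for an entangled measurement on the pair, but only $p^2$ for local measurements. We will show that a measurement that has to serve many leaves at once is subject to essentially the local limit.

### 4.1 A monogamy inequality

In this subsection the hub and the leaves are arbitrary finite-dimensional systems. Let $\{A_\mu\}$ be a finite family of operators on the hub, let $G=\sum_\mu A_\mu^\dagger A_\mu$, and let $\mathcal K$ have orthonormal basis $\{|\mu\rangle\}$.

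We first work in the bosonic Fock space over $\mathbb C^D\otimes\mathcal K$, with annihilation operators $c_{j\mu}$. Its $r$-particle sector is the symmetric subspace of $(\mathbb C^D)^{\otimes r}\otimes\mathcal K^{\otimes r}$, and $\hat\ell$ acts on it through the second factor. Define
$$\tilde Z_j=\sum_\mu A_\mu^\dagger\otimes c_{j\mu},\qquad\tilde W_j=\sum_{\mu,\nu}A_\mu^\dagger A_\nu\otimes c_{j\nu}^\dagger c_{j\mu}.$$

**Lemma 5.** *For all $J\subseteq[D]$ and $\xi\in\mathbb R^D$, as quadratic forms on finite-particle vectors,*
$$\sum_{j\in J}\tilde W_j\succeq-G\otimes\hat\ell,\qquad\sum_{j=1}^D\big(\xi_j^2+\xi_j(\tilde Z_j+\tilde Z_j^\dagger)+\tilde W_j\big)\succeq-G\otimes(I+\hat\ell).$$

*Proof.* Let $\mathcal A=\sum_\mu A_\mu\otimes|\mu\rangle_0$, where $0$ labels an extra copy of $\mathcal K$. Then $\mathcal A^\dagger\mathcal A=G$. On the $r$-particle sector, $\sum_{j\in J}\tilde W_j$ is the restriction of
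$$\sum_{j_1,\dots,j_r}|j_1\dots j_r\rangle\langle j_1\dots j_r|\otimes\mathcal A^\dagger\Big(\sum_{x:\,j_x\in J}\mathrm{SWAP}_{0x}\Big)\mathcal A,$$
where the swaps act on copies of $\mathcal K$. Fact C gives the first inequality.

Both $\hat\ell$ and $\sum_{j=1}^D\tilde W_j$ are invariant under orthogonal changes of basis in $\mathbb C^D$. We may therefore assume $\xi=(\xi_1,0,\dots,0)$. The commutation relations give $\tilde Z_1\tilde Z_1^\dagger=\tilde W_1+G\otimes I$. Hence the left side of the second inequality equals
$$(\xi_1+\tilde Z_1)(\xi_1+\tilde Z_1)^\dagger-G\otimes I+\sum_{j\ge2}\tilde W_j .$$
The first term is positive, and the first inequality bounds the last. ∎

We now transfer this to ordinary leaves. Let $\varrho=\alpha\otimes\tau^{\otimes D}$ be a product state of the hub and the leaves. Let $\{B_\mu\}$ be operators on one leaf, and write $B_{\mu,j}$ for $B_\mu$ acting on leaf $j$. Put
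$$Z_j=\sum_\mu A_\mu^\dagger\otimes B_{\mu,j},\qquad W_j=\sum_{\mu,\nu}A_\mu^\dagger A_\nu\otimes B_{\nu,j}^\dagger B_{\mu,j}.$$
The number $\operatorname{tr}(\varrho W_1)$ is nonnegative, being the trace of a product of two Gram matrices.

**Lemma 6.** *Suppose $\sum_\mu B_\mu^\dagger B_\mu\preceq\beta I$ and $\operatorname{tr}(\tau\sum_\mu B_\mu^\dagger B_\mu)\le\beta q$. Let $\Pi$ be a projector commuting with $\tau$ such that $B_\mu=\Pi B_\mu\Pi$ for all $\mu$. Let $\omega$ be a random density matrix with mean $\varrho$, and write $\langle O\rangle=\operatorname{tr}(\omega O)$. Then*
$$\mathbb E\sum_{j=1}^D\Big(|\langle W_j\rangle|+(\operatorname{Re}\langle Z_j\rangle)^2\Big)\le3D\operatorname{tr}(\varrho W_1)+C\beta\operatorname{tr}(\alpha G)\Big(\min\{1,D\operatorname{tr}(\tau\Pi)\}+\sqrt{Dq}\Big).$$

*Proof.* Replacing $A_\mu,B_\mu$ by $\sqrt\beta A_\mu,B_\mu/\sqrt\beta$, we may assume $\beta=1$. Put $B_*=(I-\sum_\mu B_\mu^\dagger B_\mu)^{1/2}$. Define an isometry from the leaf space $\mathcal H$ to $(\mathbb C|\mathrm{vac}\rangle\oplus\mathcal K)\otimes(\mathcal H\oplus\mathcal H)$ by
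$$V\phi=\frac1{\sqrt2}\Big(|\mathrm{vac}\rangle\otimes(\phi\oplus B_*\phi)+\sum_\mu|\mu\rangle\otimes(B_\mu\phi\oplus0)\Big).$$
It satisfies
$$V^\dagger(|\mathrm{vac}\rangle\langle\mu|\otimes I)V=\tfrac12B_\mu,\qquad V^\dagger(|\nu\rangle\langle\mu|\otimes I)V=\tfrac12B_\nu^\dagger B_\mu .$$

Identify $(\mathbb C|\mathrm{vac}\rangle\oplus\mathcal K)^{\otimes D}$ with the subspace of Fock space having at most one particle at each $j$. Pulling back by $V^{\otimes D}$ sends $\tilde Z_j$ to $Z_j/2$ and $\tilde W_j$ to $W_j/2$. It sends $\hat\ell$ to a positive operator $H$ on the leaves.

We claim that
$$\operatorname{tr}(\tau^{\otimes D}H)\le C\sqrt{Dq}.\tag{3}$$
Since $\hat\ell$ commutes with the particle number at each $j$, we may measure these numbers first. Each $j$ is occupied independently with probability at most $q/2$. Given an occupied set of size $r$, the particles are in a state $\chi^{\otimes r}$ on $\mathcal K^{\otimes r}$. Fact D and Jensen's inequality give (3).

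Pull back the first inequality of Lemma 5 with $J=\{j:\langle W_j\rangle<0\}$. This gives
$$\sum_j|\langle W_j\rangle|\le\sum_j\langle W_j\rangle+4\langle G\otimes H\rangle .$$

Next, pull back the second inequality and multiply it on both sides by the projector $Q=I-(I-\Pi)^{\otimes D}$. We have $QZ_jQ=Z_j$, $QW_jQ=W_j$ and $Q\preceq I$. The choice $\xi_j=-\frac12\operatorname{Re}\langle Z_j\rangle$ gives
$$\sum_j(\operatorname{Re}\langle Z_j\rangle)^2\le2\sum_j\langle W_j\rangle+4\langle G\otimes(Q+QHQ)\rangle .$$

Both right sides are linear in $\omega$, so their expectations are their values at $\varrho$. Since $Q$ commutes with $\tau^{\otimes D}$, the bound (3) also holds for $QHQ$. Finally, $\operatorname{tr}(\tau^{\otimes D}Q)\le\min\{1,D\operatorname{tr}(\tau\Pi)\}$. ∎

### 4.2 The information in one batch

Fix $0<p\le1/2$ and let $\tau_1=\operatorname{diag}(1-p,p)$. Let $a$ and $b$ be the lowering operators $|0\rangle\langle1|$ of a hub qubit and a leaf qubit. For $0\le u\le1/2$, define
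$$R(u)=I+u(a^\dagger b+ab^\dagger)+u^2a^\dagger a\,b^\dagger b,\qquad\rho_u=\frac{(\tau_1\otimes\tau_1)R(u)}{1+u^2p^2}.$$
The operator $R(u)$ commutes with $\tau_1\otimes\tau_1$ and has eigenvalues $1,\,1\pm u,\,1+u^2$. So $\rho_u$ is a state.

We take $u$ to be random, which lets us control small likelihood ratios.

**Lemma 7.** *There is a probability distribution $\vartheta$ on $[\frac14,\frac12]$ with the following property. Let $L$ be a polynomial that is positive on this interval, with $L(0)=1$ and $|L-1|\le\Lambda$ on the complex unit disc. Then, for $u\sim\vartheta$,*
$$-\mathbb E\log L(u)\le C\log(1+\Lambda),\qquad\mathbb E[L(u)-1-\log L(u)]\le C\min\{\Lambda,\Lambda^2\}.$$

*Proof.* Run planar Brownian motion from $0$ until it hits the interval or the unit circle. It hits the interval first with some probability $c_0>0$. Let $\vartheta$ be the conditional law of that hitting point. Since $\log|L|$ is subharmonic,
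$$0=\log|L(0)|\le c_0\,\mathbb E\log L(u)+(1-c_0)\log(1+\Lambda).$$
This proves the first bound, and also the second when $\Lambda>1/2$. When $\Lambda\le1/2$, use $x-\log(1+x)\le x^2$ for $|x|\le1/2$. ∎

Consider any POVM $\{E_x\}$ on $t$ copies of one hub qubit and $D$ leaf qubits. Let $P_0$ be its outcome distribution when every qubit is in the state $\tau_1$. Let $P_{j,u}$ be the distribution when the hub and leaf $j$ are instead in the state $\rho_u$.

**Proposition 8.** *For uniform $j\in[D]$ and independent $u\sim\vartheta$,*
$$\mathbb E\,\mathrm{KL}(P_0\|P_{j,u})\le Ct\,\mathcal I(t,D),\qquad\text{where}\quad\mathcal I(t,D)=p^2+p\,e^{40tp}\,\frac{1+\sqrt{Dtp}}D .$$

*Proof.* Group the $t$ copies of each qubit into one system. Thus $\alpha=\tau=\tau_1^{\otimes t}$ and $\varrho=\tau^{\otimes(D+1)}$. Put
$$s=tp,\qquad g=(1+4p^2)^t-1,\qquad\eta=se^{40s}\frac{1+\sqrt{Ds}}D,\qquad\varepsilon=g+\eta .$$

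*Step 1: the likelihood ratio.* Draw $x\sim P_0$ and set $\omega=\varrho^{1/2}E_x\varrho^{1/2}/P_0(x)$. This is a random density matrix with mean $\varrho$.

For $\mu\subseteq[t]$, let $a_\mu$ and $b_\mu$ be the products of the lowering operators on the copies in $\mu$. Expanding the tensor power gives
$$R(u)^{\otimes t}=\sum_{i,l=0}^tu^{i+l}Y^{il},\qquad Y^{il}=\sum_{|\mu|=i,\,|\nu|=l}a_\mu^\dagger a_\nu\otimes b_\nu^\dagger b_\mu .$$
Let $y^{il}=\operatorname{Re}\langle Y_j^{il}\rangle$, where $Y_j^{il}$ acts on the hub and leaf $j$. Then $y^{00}=1$, $y^{il}=y^{li}$, and
$$\frac{P_{j,u}(x)}{P_0(x)}=\frac{L(u)}{(1+u^2p^2)^t},\qquad L(u)=\sum_{i,l}u^{i+l}y^{il}.\tag{4}$$
The polynomial $L$ is positive on $[\frac14,\frac12]$, because $R(u)$ is positive definite there.

*Step 2: the coefficients.* We show that for $i,l\ge1$, with expectation over $j$ and $x$,
$$\mathbb E|y^{il}|\le C2^{-i-l}\varepsilon,\qquad\mathbb E(y^{i0})^2\le C4^{-i}\varepsilon.\tag{5}$$

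Partition the possible Hamming weights of a leaf into the block $K_0=\{v:v\le6s\}$ and the singletons $\{v\}$ with $v>6s$. For a block $K$, let $\Pi_K$ project onto the strings with weight in $K$. Fix $\zeta\in\{0,\pm1\}^t$. We apply Lemma 6 to each block, with $\mu$ ranging over the nonempty subsets of $[t]$ and
$$A_\mu=\zeta_{|\mu|}8^{|\mu|/2}a_\mu,\qquad B_\mu=2^{-|\mu|/2}\,\Pi_Kb_\mu .$$
The resulting operators $Z_j^K,W_j^K$ satisfy
$$\sum_KZ_j^K=\sum_{i\ge1}\zeta_i2^iY_j^{i0},\qquad\sum_KW_j^K=\sum_{i,l\ge1}\zeta_i\zeta_l2^{i+l}Y_j^{il}.\tag{6}$$

We now compute the parameters in the lemma. First, $\operatorname{tr}(\alpha G)\le(1+8p)^t-1\le8se^{8s}$. Next, $\operatorname{tr}(\alpha a_\mu^\dagger a_\nu)$ equals $p^{|\mu|}$ if $\mu=\nu$ and vanishes otherwise. Hence
$$\operatorname{tr}(\varrho W_1^K)\le\sum_{\mu\ne\emptyset}(4p^2)^{|\mu|}\Pr\big(\mathrm{Bin}(t-|\mu|,p)\in K\big).$$
Finally, $\sum_\mu B_\mu^\dagger B_\mu$ is diagonal. On a string of weight $v'$, its value is
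$$\sum_{v\in K,\ v<v'}\binom{v'}v2^{v-v'}\le2^{\max K},$$
and this vanishes unless $v'>\min K$.

Let $\varepsilon_K=\mathbb E\big[|\langle W_j^K\rangle|+(\operatorname{Re}\langle Z_j^K\rangle)^2\big]$. For $K_0$, take $\beta=2^{6s}$, $q=s$ and $\Pi=I$. Since $\operatorname{tr}(\varrho W_1^{K_0})\le g$, Lemma 6 gives $\varepsilon_{K_0}\le C\varepsilon$.

For $K=\{v\}$, take $\beta=2^v$ and $q=q_v:=s^v/v!$, and let $\Pi$ project onto weights at least $v$. Then $\operatorname{tr}(\tau\Pi)\le q_v$ and $\operatorname{tr}(\varrho W_1^K)\le gq_v$. Using $\min\{1,x\}\le\sqrt x$, we obtain
$$\varepsilon_{\{v\}}\le C\big(gq_v+se^{8s}2^v\sqrt{q_v/D}\big).$$
Because $v>6s$, we have $q_v\le(es/v)^v\le2^{-v}$. Because $v\ge1$, we also have $q_v\le64^{-v}\cdot64se^{64s}$. Applying these to the first and second terms respectively gives $\varepsilon_{\{v\}}\le C2^{-v}\varepsilon$.

Sum over the blocks in (6), using the triangle inequalities in $L^1$ and $L^2$. This gives
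$$\mathbb E\Big|\sum_{i,l\ge1}\zeta_i\zeta_l2^{i+l}y^{il}\Big|\le C\varepsilon,\qquad\mathbb E\Big(\sum_{i\ge1}\zeta_i2^iy^{i0}\Big)^2\le C\varepsilon .$$
Taking $\zeta$ to be the unit vector $e_i$ proves (5) for $y^{i0}$ and $y^{ii}$. Taking $\zeta=e_i\pm e_l$ and subtracting proves it for $i\ne l$.

*Step 3: the relative entropy.* Put $\Lambda_1=2\sum_{i\ge1}|y^{i0}|$, $\Lambda_2=\sum_{i,l\ge1}|y^{il}|$ and $\Lambda=\Lambda_1+\Lambda_2$. Then $|L-1|\le\Lambda$ on the unit disc. By (5), $\mathbb E\Lambda_1^2\le C\varepsilon$ and $\mathbb E\Lambda_2\le C\varepsilon$. By (4),
$$\mathbb E\,\mathrm{KL}(P_0\|P_{j,u})\le tp^2-\mathbb E\log L(u).$$

Suppose first that $tp^2\le1$, so that $g\le Ctp^2$. Equation (4) shows that $\mathbb EL(u)\ge1$. Also, $\min\{\Lambda,\Lambda^2\}\le4\Lambda_1^2+2\Lambda_2$. The second bound of Lemma 7 therefore gives
$$-\mathbb E\log L(u)\le C\varepsilon\le C(tp^2+\eta).$$

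If $tp^2>1$, use the first bound of Lemma 7 and Jensen's inequality. Since $1+\mathbb E\Lambda\le C(1+\varepsilon)\le Ce^{4tp^2}(1+\eta)$, we again get $-\mathbb E\log L(u)\le C(tp^2+\eta)$.

The proposition follows because $tp^2+\eta=t\,\mathcal I(t,D)$. ∎

### 4.3 Adaptive Measurement Lower Bounds

To obtain the factor $\log(n/\delta)$, we hide many pairs at once. Take $m$ hub qubits and $D\ge2m-1$ leaf qubits. An *instance* $\theta$ is a set of disjoint hub–leaf pairs, each with a parameter $u\in[\frac14,\frac12]$. The state $\rho_\theta$ is the tensor product of the corresponding states $\rho_u$ on these pairs and $\tau_1$ on all other qubits.

**Lemma 9.** *Suppose a protocol uses at most $N$ copies and, for every $\theta$, outputs the set of pairs with probability at least $1-\delta$. Then $N=\Omega(\log(m/\delta)/p)$. If it is a $t$-copy protocol, then also $N=\Omega(\log(m/\delta)/\mathcal I(t,D))$.*

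*Proof.* Let $\theta'$ match all hubs to uniformly random distinct leaves, with independent parameters drawn from $\vartheta$. Let $\theta$ be obtained by deleting a uniformly random pair. Write $\mathsf P_\theta$ for the law of the whole transcript, and $\mathcal E_\theta$ for the event that the output is the set of pairs of $\theta$.

We have $\mathsf P_\theta(\mathcal E_\theta)\ge2/3$. For fixed $\theta'$, the $m$ possible events $\mathcal E_\theta$ are disjoint, and each is a failure on input $\theta'$. Hence $\mathbb E\,\mathsf P_{\theta'}(\mathcal E_\theta)\le\delta/m$. Data processing and Jensen's inequality give
$$\mathbb E\,\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta'})\ge\tfrac23\log(m/\delta)-\log2\ge0.03\log(m/\delta),\tag{7}$$
where we used $m/\delta\ge3$.

The quantum relative entropy of $\tau_1\otimes\tau_1$ with respect to $\rho_u$ is at most $\log(1+u^2p^2)-p\log(1-u^2)\le p$. So the left side of (7) is at most $Np$ for any protocol. This proves the first claim.

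For the second claim, condition on $\theta$. The deleted leaf is uniform among the $D'=D-m+1\ge D/2$ free leaves, and its parameter is an independent sample from $\vartheta$. The remaining pairs have the same state under $\theta$ and $\theta'$, so we can absorb them into each POVM as ancillas.

The chain rule writes $\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta'})$ as a sum of one-batch divergences, averaged over histories drawn from $\mathsf P_\theta$. The law of these histories does not depend on the deleted leaf or its parameter. Proposition 8 therefore applies at each history. A batch of size $t'\le t$ contributes at most $Ct'\mathcal I(t',D')\le2Ct'\mathcal I(t,D)$. The batch sizes sum to at most $N$, and (7) completes the proof. ∎

We now reduce this problem to Problem 1. Set
$$p=2\cdot10^4\gamma,\qquad m=\lceil n/(4k)\rceil .$$
Either $m=1$, or $n>4k$ and $m\le n/4$. In both cases $n-m\ge\max\{k-1,\,2m-1,\,n/2\}$ and $\log(m/\delta)=\Omega(\log(n/\delta))$.

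For a set $T$ of qubits, let $|T\rangle$ be the basis string with ones exactly on $T$. For a qubit $h\notin T$ and a state $\sigma$ on $\{h\}\cup T$, define
$$\phi_\pm=\frac{|\{h\}\rangle\pm|T\rangle}{\sqrt2},\qquad f(\sigma)=\sigma[\phi_+]-\sigma[\phi_-].$$

**Observation 2.** An estimate with infidelity at most $\gamma$ distinguishes a marginal with $f=0$ from one in which $\phi_\pm$ have probabilities $w(1\pm u)$, where $w\ge p/30$ and $u\ge1/4$.

Indeed, the latter has $f\ge u\sqrt w>4\sqrt{2\gamma}$. By (1), the estimate determines $f$ within $2\sqrt{2\gamma}$.

**Direct embedding.** Take $D=n-m$ and regard $\rho_\theta$ as the unknown $n$-qubit state. Fidelity does not decrease under partial trace, so a solution of Problem 1 gives every two-qubit marginal with infidelity at most $\gamma$. A matched pair has $w=p(1-p)/(1+u^2p^2)$. Every other hub–leaf marginal is diagonal, so it has $f=0$. Thus Observation 2 recovers the pairs.

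The first claim of Lemma 9 now proves the lower bound in Theorem 3.

*Proof of the lower bound in Theorem 2.* Choose $c$ so that $t\le c\log(n)/\gamma$ implies $41tp\le\frac16\log n$. Since $D\ge n/2$ and $n^{-1/3}\le\gamma$,
$$\mathcal I(t,D)\le p^2+\frac{2pe^{41tp}}{\sqrt D}\le p^2+3p\,n^{-1/3}=O(\gamma^2).$$
Apply Lemma 9 to the direct embedding. ∎

*Proof of the lower bounds in Theorem 1.* By the arithmetic–geometric mean inequality, $\mathcal I(1,D)=O(p^2+p/D)$. So Lemma 9 gives
$$N=\Omega\big(\min\{D,1/p\}\log(m/\delta)/p\big).\tag{8}$$
If $n\ge1/p$, the direct embedding proves the claim for the full problem.

If $n<1/p$, we encode more leaves than there are qubits. Put
$$D=\min\Big\{\binom{n-m}{k-1},\lfloor1/p\rfloor\Big\}.$$
Then $D\ge2m-1$ and $D=\Omega(\min\{n^{k-1},1/\gamma\})$. Reserve $m$ of the $n$ qubits for the hubs, and choose distinct $(k-1)$-element subsets $T_1,\dots,T_D$ of the others.

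Apply the following channel to each copy of $\rho_\theta$. Measure whether exactly one of its $m+D$ qubits is excited. If not, output $|0^n\rangle$. Otherwise apply the isometry that sends an excitation at hub $h$ to $|\{h\}\rangle$ and an excitation at leaf $j$ to $|T_j\rangle$. The output is a multiple of $|0^n\rangle\langle0^n|$ plus
$$w\Big(\sum_h|\{h\}\rangle\langle\{h\}|+\sum_j|T_j\rangle\langle T_j|+\sum_{(h,j)\in\theta}u_h\big(|\{h\}\rangle\langle T_j|+|T_j\rangle\langle\{h\}|\big)\Big).$$
Since $m,D\le1/p$, the weight satisfies
$$w=\frac{p(1-p)^{m+D-1}}{\prod_{(h,j)\in\theta}(1+u_h^2p^2)}\ge\frac p{16e^{1/8}}\ge\frac p{30}.$$

Among the strings that occur, only $\{h\}$ contains $h$, and only $T_j$ contains $T_j$. Hence, in the marginal on $\{h\}\cup T_j$, the vectors $\phi_\pm$ have probabilities $w(1\pm u_h)$ if $(h,j)\in\theta$. Otherwise both have probability $w$. Observation 2 recovers the pairs. The channel acts on one copy at a time, so (8) applies.

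For the partial problem, use the same encoding with $m=1$ and $D=\min\{\Delta,\lfloor1/p\rfloor\}$. Let $h$ be a qubit contained in $\Delta$ requested sets $S_j$, and put $T_j=S_j\setminus\{h\}$. Then (8) is the claimed bound. ∎

### 4.4 Joint Measurement Upper Bound

It remains to prove the upper bound in Theorem 3. Applying Fact B directly at accuracy $\gamma$ would cost $1/\gamma^2$. We instead apply it at constant accuracy to blocks of copies, to carry out step 2 of Algorithm 1.

At stage $i$, each number $\rho_S[\phi]$ is known to lie within $r$ of $\sigma_S[\phi]$. Cover this interval by $O(1)$ grid points $y$ with spacing $\kappa r/4$. Consider a block of $\lceil48/(\kappa r)^2\rceil$ copies, and let $\hat q$ be the frequency that would be obtained by measuring $|\phi\rangle\langle\phi|$ on each of them. Let $E_{S,\phi,y}$ be the effect on the block corresponding to the event $|\sqrt{\hat q}-y|\le\kappa r/2$.

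By Observation 1, the grid point nearest to $\rho_S[\phi]$ has acceptance probability at least $0.9$. Every grid point farther than $\kappa r$ from $\rho_S[\phi]$ has acceptance probability at most $0.1$.

Use Fact B to estimate all $O(n^k)$ acceptance probabilities within $0.1$, treating one block as one sample. For each $(S,\phi)$, return the grid point with the largest estimate. This performs step 2 with $O(4^i\log(n)\log(n/\delta_i))$ copies. Summing as in (2) gives $O(\log(n)\log(n/\delta)/\gamma)$. The whole procedure is a single POVM on that many copies, which proves Theorem 3. ∎

## 5. Discussion

In trace distance, Pauli and joint measurements have the same sample complexity for overlapping tomography at constant $k$ [3]. In fidelity, for $n\ge\gamma^{-3}$, this remains true for batches of up to $c\log(n)/\gamma$ copies. For unrestricted measurements it can fail by a nearly quadratic gap.

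The hard states in Theorem 2 are fully separable, since the two-qubit state $\rho_u$ has positive partial transpose. They also give a lower bound for detecting correlations. The product of the marginals of $\rho_u$ is diagonal, so its distance from $\rho_u$ is at least $f(\rho_u)/2$. By (1), and because relative entropy is at least $1-F$, every matched pair has mutual information greater than $\gamma$. All other pairs are independent. In the regime of Theorem 2, listing the correlated pairs therefore takes $\Omega(\log(n/\delta)/\gamma^2)$ copies. By comparison, $\tilde O(1/\gamma)$ copies suffice to test one pair of qubits [7], and $\tilde O(\log(n)/\gamma)$ samples suffice for all pairs of classical bits [15].

The closest precursor of our lower bound is Tsang's [14]. Our two-qubit state is a version of his example, and Lemma 6 takes the place of his assumption that the measurement has positive partial transpose. Guo, Miao, Cai and Yang [16] found a Fisher-information penalty for measuring photons one at a time in a telescope array. Rubin [17] proved single-copy and few-copy lower bounds for learning an entire Gaussian state near the vacuum. These works concern other estimation tasks.

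For full tomography, batches of size $t$ give a gradual gain of order $\sqrt t$ [18, 19, 20], whereas Theorem 2 rules out any gain beyond a constant over its whole range. Chen, Gong and Ye [21] proved a quadratic loss in precision for few-copy estimation of all $4^n$ Pauli observables. Their observables are nonlocal, and their bound decreases polynomially with $t$.

The principle that information shared with many parties becomes classical underlies [22], and Jucys–Murphy elements are an established tool in monogamy problems [23]. The typical size of a Young diagram also drives the tradeoff in [18]. In Lemma 6 the diagram is formed across leaves rather than across copies, and only the excited leaves contribute to it.

Three questions remain open. The bounds in Theorem 3 differ by a factor $\log n$, which comes from Fact B. The joint measurement inherited from Fact B is not known to be computationally efficient. Finally, for $n<\gamma^{-3}$, Lemma 9 gives a lower bound at every batch size, but we have not determined the full tradeoff.
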